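# Minimax Limits for Detecting Local Trends in Sequences with Common Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Genomic waves must be distinguished from copy number changes before they can be adjusted for. We determine how strong a wave must be for this to be possible. Consider $d$ independent Gaussian sequences of length $n$ that share at most $K\ge2$ unknown change points. Each has its own Fourier trend of degree at most $m$, and $K+m$ is at most a small fixed fraction of $n$. Put $L=K+\log(em)$. If $Km\le n$ and $d\ge K$, the smallest uniformly detectable total wave energy has exact order $mK^2(\sqrt{dL}+L)$. If $Km\le n$ and $d<K$, this order is correct up to a factor $\log(eK)$. For $Km>n$ the boundary grows exponentially in $Km/n$. Its logarithm is asymptotic to $4\pi Km/n$ when $K+m=o(n)$ and $Km/n\gg\log(nd)$. The upper bounds are attained by a test that has finite-sample level for every $d$ and needs neither the variances nor $m$. The test requires $K$, and is not claimed to be computationally efficient.

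*Key words and phrases:* Change points, Genomic waves, Minimax testing, Partially linear model, Remez inequality.

## 1. Introduction

DNA copy number profiles are usually modelled as step functions, but measured intensities also contain slowly varying waves. Jia, Zhang and Tang (2024) describe these waves by a Fourier expansion. They test for them with a multiple-sample adaptive Neyman statistic, and remove them by partial penalized least squares. Their two theorems give null distributions for a fixed number $d$ of sequences as the length $n$ grows. They ask for methods that work for fixed $n$ and large $d$. They also report that their projected design violates the usual Lasso conditions.

These findings leave open how much power any test can have. Without change points, the question concerns a Gaussian mean in $2md$ dimensions, and the detectable energy has order $\sqrt{dm}$. With change points, a steep wave can be almost cancelled by a staircase. We measure the cost of this cancellation, and obtain four results under the assumptions in the abstract.

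(i) We prove a lower bound for all tests and all $d$. When $d\ge\log(em)$, two change points already raise the boundary from $\sqrt{dm}$ to $m\sqrt{d\log(em)}$.

(ii) We construct a test with unknown sample-specific variances that matches this bound when $d\ge K$ and $Km\le n$. It remains valid as $d\to\infty$ with $n$ fixed.

(iii) We locate a transition to exponential growth at $Km\asymp n$, and find the exact exponent when $K+m=o(n)$ and $Km/n\gg\log(nd)$.

(iv) We show that the worst-case variance inflation caused by projecting out the Fourier basis has order $mK^2$ when $Km\le n$.

Section 2 gives the model and the related literature. Sections 3 and 4 state the results, and Section 5 describes their limitations. All proofs are in the Supplementary Material that follows.

## 2. Review of existing works

Let $\mathcal T_m$ be the span of $\cos(2\pi kx/n)$ and $\sin(2\pi kx/n)$, $1\le k\le m$. We identify $f\in\mathcal T_m$ with the vector $(f(1),\dots,f(n))^T$, and write $\|\cdot\|$ for the Euclidean norm. For $S\subseteq\{1,\dots,n-1\}$, let
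$$V_S=\{\mu\in\mathbb R^n:\mu_{j+1}=\mu_j\text{ for all }j\in\{1,\dots,n-1\}\setminus S\}.$$
The model of Jia, Zhang and Tang (2024), with Gaussian errors, is
$$y_i=f_i+\mu_i+\sigma_i\varepsilon_i,\qquad f_i\in\mathcal T_m,\quad \mu_i\in V_S,\quad |S|\le K,\quad i=1,\dots,d. \tag{2.1}$$
Here the $\varepsilon_i$ are independent $N(0,I_n)$ vectors, and $S$, $f_i$, $\mu_i$ and $\sigma_i>0$ are unknown. Jump sizes and spacings are unrestricted, and a jump may be absent from some sequences. We test
$$H_0:\ f_1=\dots=f_d=0\qquad\text{versus}\qquad H_1:\ \mathcal E:=\sum_{i=1}^d\|f_i\|^2/\sigma_i^2\ge\rho. \tag{2.2}$$
Fix $\gamma\in(0,1)$. The *detection boundary* $\rho^*$ is the infimum of those $\rho$ for which some test has worst-case type I and type II errors summing to at most $\gamma$.

The adaptive Neyman test for regression is due to Fan and Huang (2001). For minimax testing of a Gaussian mean, and the mixture method used below, see Ingster and Suslina (2003). Pein (2021) and Vinas and Amini (2023) estimate step-plus-smooth signals. Liu, Gao and Samworth (2021) find the boundary for detecting a common change when there is no trend. We know of no earlier determination of the boundary in (2.2).

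The closest statistical results concern robust inference, since jumps act as outliers among local slopes. Canonne et al. (2023) solve Gaussian mean testing with contaminated independent observations, up to logarithmic factors. Our factor $\sqrt{dK}$ has a counterpart there. Our bound for small $d$ adapts the matching of characteristic functions used by Cai and Jin (2010) and Kotekal and Gao (2024). In these papers the observations are given. Here the slopes, their scale and their position must all be chosen, and this produces the dependence on $m$ and $n$.

On the analytic side, the scale $Km\asymp n$ is familiar from the uncertainty principle of Donoho and Stark (1989). Moitra (2015) and Barnett (2022) prove exponential ill-conditioning of contiguous Fourier submatrices. We borrow Moitra's use of a high power of the Fejér kernel. We also use the optimal mesh rule of Burchard and Hale (1975), the maximal function idea of Peetre (1975), and the sharp Remez inequality of Tikhonov and Yuditskii (2020).

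## 3. Main results

Throughout, write
$$h=n/m,\qquad w=Km/n,\qquad L=K+\log(em).$$
We impose one condition, in which $c_0>0$ is a sufficiently small constant.

**(C)** $K\ge2$, $m\ge1$ and $K+m\le c_0n$.

### 3.1 A lower bound for all tests

The difficult waves rise within about $h$ observations, stay flat for half of the sequence, and then fall. Their energy has order $n$. A staircase with $K$ well-placed jumps cancels such a wave up to a residual of energy $h/K^2$. The ratio of these energies is $mK^2$. Randomizing the jumps, the location and the signs across sequences then hides the residual.

**Theorem 1.** *There are $c_0,c>0$, depending only on $\gamma$, such that under* (C), *for every $d\ge1$,*
$$\rho^*\ \ge\ c\,mK^2e^{w/50}\Big\{\sqrt{dL}+\frac{L}{\log(eK)}\Big\}. \tag{3.3}$$
*If $d\ge K$ or $K\le\log(em)$, the divisor $\log(eK)$ can be deleted. These bounds hold even if the variances are known.*

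The term $\sqrt{dL}$ is proved with pure noise as the null distribution. It therefore constrains every test that has the correct size when there are neither waves nor jumps.

### 3.2 A test for any number of sequences

We use contrasts that annihilate the steps but retain part of the wave. The main point is that few contrasts are needed: their log-cardinality is of order $K+\log m$, with no factor $\log n$.

**Lemma 1.** *Let $\delta\in(0,1)$. There are $c_0,c,C>0$, depending only on $\delta$, such that under* (C) *there is a set $\mathcal D$ of unit vectors, with $\log|\mathcal D|\le CL$, that has the following property. For every $f\in\mathcal T_m$ and every $S$ with $|S|\le2K$, some $v\in\mathcal D$ satisfies $v\perp V_S$ and*
$$\langle f,v\rangle^2\ \ge\ c\,hK^{-2}e^{-(4\pi+\delta)w}\max_{1\le j\le n}f(j)^2. \tag{3.4}$$

The proof lists $\mathcal D$ explicitly. To studentize the contrasts, split $\{1,\dots,n\}$ into $16K$ intervals of length at most $n/(8K)$, and put $n'=\lfloor n/2\rfloor$. Take $v\in\mathcal D$ and a family $\mathcal B$ of at most $2K$ of these intervals. Consider the vectors that

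- vanish on the intervals in $\mathcal B$;
- sum to zero on each remaining interval;
- are orthogonal to $v$ and to $\mathcal T_m$.

These are at most $n/4+16K+2m+1\le n/2$ linear constraints. Fix an $n'$-dimensional space of such vectors, let $\Pi_{v,\mathcal B}$ be the orthogonal projection onto it, and define
$$F_{v,\mathcal B}=\sum_{i=1}^d\frac{\langle y_i,v\rangle^2}{\|\Pi_{v,\mathcal B}\,y_i\|^2/n'}. \tag{3.5}$$
Call $(v,\mathcal B)$ *blind to* $S$ if $v\perp V_S$ and the intervals in $\mathcal B$ cover $S$. Let $N$ be the total number of pairs $(v,\mathcal B)$. Let $q$ be the upper $\gamma/\{2m(m+1)N\}$ quantile of a sum of $d$ independent $F_{1,n'}$ variables.

The test $\phi_m$ rejects $H_0$ if, for every $S$ with $|S|\le K$, some pair blind to $S$ has $F_{v,\mathcal B}>q$. Thus, as in Frick, Munk and Sieling (2014), we retain $H_0$ when some segmentation passes all its checks.

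**Theorem 2.** *Let $\delta\in(0,1)$. There are $c_0,C>0$, depending only on $(\gamma,\delta)$, such that under* (C), *for every $d\ge1$, the test $\phi_m$ has level at most $\gamma/\{2m(m+1)\}$. Its type II error is at most $\gamma/2$ whenever*
$$\mathcal E\ \ge\ C\,mK^2e^{(4\pi+\delta)w}\big(\sqrt{dL}+L\big). \tag{3.6}$$

The levels sum over $m$ to at most $\gamma/2$. We may therefore reject as soon as any $\phi_m$ with $m\le c_0n-K$ rejects, and (3.6) still suffices. Not knowing $m$ costs only a constant factor.

The two theorems give, under (C),
$$\rho^*\asymp mK^2\big(\sqrt{dL}+L\big)\qquad\text{if }Km\le n\text{ and }d\ge K. \tag{3.7}$$
For larger $Km$, the exponent in Theorem 2 cannot in general be reduced.

**Theorem 3.** *If $n\to\infty$, $K+m=o(n)$ and $w/\log(nd)\to\infty$, then $\log\rho^*/w\to4\pi$.*

## 4. Consequences

Table 1 lists the main regimes. For fixed $(n,m,K)$ satisfying (C), the detectable average energy per sequence has order $d^{-1/2}$ as $d\to\infty$.

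**Table 1.** *Order of the detection boundary. Rows 2–5 assume* (C).

| Setting | Order of $\rho^*$ |
|---|---|
| No change points, known variances (classical) | $\sqrt{dm}$ |
| $K=2$, $d\ge\log(em)$ | $m\sqrt{d\log(em)}$ |
| $d\ge K\ge\log(em)$, $Km\le n$ | $mK^{5/2}\sqrt d$ |
| $d=1$, $K\ge\log(em)$, $Km\le n$ | between $mK^3/\log(eK)$ and $mK^3$ |
| $K+m=o(n)$, $w\gg\log(nd)$ | $\exp\{(4\pi+o(1))w\}$ |

The same geometry governs trend-adjusted estimation. Let $P$ be the projection onto the span of $\mathcal T_m$ and the constants, as in the profile objective of Jia, Zhang and Tang (2024). Let $\bar\mu$ be the constant vector whose entries equal the mean of $\mu$.

**Corollary 1.** *Let $\delta\in(0,1)$. Under* (C), *with constants depending only on $\delta$,*
$$c\,mK^2e^{w/50}\ \le\ \max_{|S|\le K}\ \sup_{\mu\in V_S,\ \mu\ne\bar\mu}\frac{\|\mu-\bar\mu\|^2}{\|(I-P)\mu\|^2}\ \le\ C\,mK^2e^{(4\pi+\delta)w}. \tag{4.8}$$

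For given $S$, the supremum is the largest variance inflation that trend adjustment causes for a linear contrast of the least squares estimate of $\mu$. It is incurred even when the change points are known, so it is not an artefact of the Lasso penalty.

## 5. Discussion

We have found how far the power of a wave test can be improved in the Fourier change-point model, including the case of fixed $n$ and large $d$. Several restrictions remain.

First, a factor $\log(eK)$ separates our bounds when $d<K$ and $K>\log(em)$. We do not treat $K=1$. The constant $4\pi$ is proved to be sharp only in the regime of Theorem 3, which excludes $d\to\infty$ with $n$ fixed.

Second, the difficult alternatives have closely spaced jumps that nearly cancel the wave. Conditions on spacings or jump sizes may exclude them. Our results do not contradict the null limits of Jia, Zhang and Tang (2024).

Finally, $\phi_m$ uses exponentially many contrasts in $K$, and its constants have not been optimized. Whether (3.7) can be attained in polynomial time is left open.

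## Supplementary Material

### S.1 Preliminaries

Constants $c,C$ depend at most on $(\gamma,\delta)$ and may change between occurrences. The constant $c_0$ is chosen last. Indices are taken modulo $n$. A vector with at most $K$ cyclic jumps belongs to some $V_S$ with $|S|\le K$. Fix a real Schwartz function $\kappa$ whose Fourier transform equals one on $[-2\pi,2\pi]$.

Let $T_{2r}$ be the Chebyshev polynomial of degree $2r$. For $0<R<n/2$, put
$$Q_{r,R}(x)=T_{2r}\{\cos(\pi x/n)/\cos(\pi R/n)\}.$$
This is a trigonometric polynomial of degree $r$ and period $n$. Its modulus is largest at zero, and is at most one for $R\le|x|\le n/2$. Since $\theta\le\operatorname{arcosh}(\sec\theta)\le\tan\theta$,
$$\tfrac12e^{2\pi rR/n}\le Q_{r,R}(0)\le e^{2r\tan(\pi R/n)}. \tag{S.1}$$

**Remez inequality** (Tikhonov and Yuditskii, 2020, Theorem 1.1, rescaled). *Let $\Psi$ be a trigonometric polynomial of degree at most $r$ and period $n$. If $|\Psi|\le1$ outside a subset of one period of length at most $M<n$, then $\max|\Psi|\le Q_{r,M/2}(0)$.*

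### S.2 Proof of Lemma 1

We may assume $A:=\max_j|f(j)|>0$. Put $S^+=S\cup\{n\}$, which contains all cyclic jumps of vectors in $V_S$. With distances measured on $\mathbb R/n\mathbb Z$, define
$$W(x)=1+\sum_{s\in S^+}(1+|x-s|/h)^{-2},\qquad \Lambda=\max_x\frac{h|f'(x)|}{W(x)}.$$
Let the maximum be attained at $x_0$. We have $1\le W\le3K$ and
$$W(x)\le(1+|x-y|/h)^2W(y). \tag{S.2}$$
Let $b,b'$ be small absolute constants, chosen below. We distinguish three cases, and let $\mathcal D$ consist of all vectors of the three resulting forms.

**Case 1: $\Lambda\le bA/K$.** Split $\{1,\dots,n\}$ into $m$ consecutive cells of length $\lfloor h\rfloor$ or $\lceil h\rceil$. Let $\bar f_I$ be the mean of $f$ on a cell $I$. Call $I$ marked if it meets $S$, and in that case choose $s_I\in I\cap S$.

If $I$ is marked and $I'$ is adjacent to it, (S.2) gives $|\bar f_I-\bar f_{I'}|\le C\Lambda W(s_I)$. The cells are disjoint and have length at least $h/2$, so
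$$\sum_{I\text{ marked}}W(s_I)\le2K+\sum_{s\in S^+}\ \sum_{I\text{ marked}}(1+|s_I-s|/h)^{-2}\le CK.$$
Hence the differences between adjacent cell means that involve a marked cell total at most $CK\Lambda$ in absolute value.

Also $|f(j)-\bar f_I|\le6K\Lambda$ for $j\in I$. Since $\sum_jf(j)=0$, two cell means differ by at least $A-12K\Lambda$. The unmarked cells form at most $2K+1$ runs. By telescoping, if $b$ is small, some run contains cells $I,I'$ with
$$|\bar f_I-\bar f_{I'}|\ge A/(4K+2).$$
Every vector in $V_S$ is constant on that run. Let $v$ be the normalization of $\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|$, whose squared norm is at most $4/h$. Then $v\perp V_S$ and $\langle f,v\rangle^2\ge chA^2/K^2$. There are at most $m^2$ such vectors.

**Case 2: $\Lambda>bA/K$ and $W(x_0)\le b'h$.** The frequencies of $f$ are at most $2\pi/h$, so
$$f''(x)=h^{-1}\int f'(x-hy)\kappa'(y)\,dy.$$
By (S.2), $|f''(x)|\le C\Lambda W(x_0)/h^2$ for $|x-x_0|\le h$. Thus there is an absolute $a\in(0,1)$ such that, on $|x-x_0|\le ah$, the derivative $f'$ has constant sign and $|f'|\ge\Lambda W(x_0)/(2h)$. This arc contains at most $4W(x_0)$ points of $S^+$.

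Take $b'=a/64$, $\nu=\lceil W(x_0)\rceil$ and $\ell=\lfloor ah/(32\nu)\rfloor\ge1$. The arc contains $8\nu$ consecutive blocks of $2\ell$ integers. Their starting point can be taken from a fixed grid of $Cm$ integers with spacing at most $ah/2$. At least $4\nu$ blocks avoid $S^+$. Summing over $4\nu$ of them, put
$$v=(8\nu\ell)^{-1/2}\sum(\mathbf 1_{\text{right half}}-\mathbf 1_{\text{left half}}).$$
Then $v\perp V_S$. Since $\nu\le2W(x_0)$ and $\ell\ge ah/(64\nu)$,
$$\langle f,v\rangle^2\ge\frac{\nu\ell^3\Lambda^2W(x_0)^2}{2h^2}\ge ch\Lambda^2\ge chA^2/K^2.$$
There are at most $Cm\sum_{\nu\le3K}2^{8\nu}$ such vectors.

**Case 3: $\Lambda>bA/K$ and $W(x_0)>b'h$.** This case requires $w=K/h\ge b'/3$, and we include its vectors in $\mathcal D$ only then. By (C), both $m$ and $K$ are at least $w/c_0$, so they are as large as we need.

We have $\max|f'|\ge bb'A/K$. Put $g(x)=f(x+1)-f(x)$. Bernstein's inequality gives $\max|f''|\le(2\pi/h)\max|f'|\le\max|f'|$, and therefore
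$$G:=\max|g|=|g(x_1)|\ge\tfrac12\max|f'|\ge cA/K$$
for some $x_1$. Set
$$\delta_1=\delta/100,\qquad r=\lceil\delta_1m\rceil\le2\delta_1m,\qquad M=(2+3\delta_1)K,\qquad\lambda=\tfrac12e^{-(2\pi+\delta/2)w}.$$
Choose an integer $C_1=C_1(\delta)$ such that $2e^{-2\pi\delta_1C_1w}\le\lambda$ for all $w\ge b'/3$. Put $R=C_1K$, which is below $n/4$ for small $c_0$, and define
$$\Psi(x)=\frac{g(x_1+x)\,Q_{r,R}(x)}{G\,Q_{r,R}(0)},\qquad\Omega=\{x\in(-n/2,n/2]:|\Psi(x)|>\lambda\}.$$
Then $\Psi$ has degree at most $m+r$, and $\max|\Psi|=|\Psi(0)|=1$.

By (S.1), $\Omega\subseteq(-R,R)$. For small $c_0$, (S.1) also gives $\lambda Q_{m+r,M/2}(0)\le1/2$. The Remez inequality, applied to $\Psi/\lambda$, shows that $\Omega$ has length greater than $M$.

We next pass from length to integer points. The endpoints of the components of $\Omega$ are zeros of the entire function $\Psi^2-\lambda^2$, whose value at zero is at least $3/4$. Moreover, $|\Psi(z)|\le\exp\{2\pi(m+r)|\operatorname{Im}z|/n\}$. Jensen's formula on the disc of radius $eR$ bounds the number of zeros in $|z|\le R$ by
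$$\log(8/3)+4\pi e(m+r)R/n\le Cw\le Cc_0K\le\delta_1K.$$
An open interval of length $l$ contains at least $l-1$ integers. Hence $x_1+\Omega$ contains at least $(2+2\delta_1)K$ integers. Those outside $S^+$ form a set $\mathcal J$ with $|\mathcal J|\ge\delta_1K$, and $|g|>\lambda G$ on $\mathcal J$.

Let $v$ be the normalization of
$$\sum_{j\in\mathcal J}\operatorname{sign}\{g(j)\}\,(\mathbf 1_{\{j+1\}}-\mathbf 1_{\{j\}}),$$
whose squared norm is at most $4|\mathcal J|$. Then $v\perp V_S$ and $\langle f,v\rangle^2\ge|\mathcal J|\lambda^2G^2/4$. As $K\ge b'h/3$, this proves (3.4).

The set $\mathcal J$ lies in one of $Cn/K\le Cm$ fixed windows of $3R$ consecutive integers. There are thus at most $Cm3^{3R}$ such vectors. The three counts together give $\log|\mathcal D|\le CL$. ∎

### S.3 Proof of Theorem 2

Let $S_1$ be the true set of change points. If $(v,\mathcal B)$ is blind to $S_1$, then $\Pi_{v,\mathcal B}$ annihilates $v$, every $f_i$ and every $\mu_i$. Therefore
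$$F_{v,\mathcal B}=\sum_{i=1}^d(\theta_i+\xi_i)^2U_i,\qquad\theta_i=\langle f_i,v\rangle/\sigma_i, \tag{S.3}$$
where the variables $\xi_i\sim N(0,1)$ and $U_i\sim n'/\chi^2_{n'}$ are all independent. Under $H_0$, rejection requires $F_{v,\mathcal B}>q$ for some pair blind to $S_1$. A union bound gives the level.

For the power, let $p$ be the smallest even integer with $e^{-p}\le\gamma/\{6m(m+1)N\}$. Since $N\le2^{16K}|\mathcal D|$ and $L\le K+m$, we have $p\le CL\le n'/8$. For $k\le p$, the chi-square moment formulas give $\mathrm EU_i^{\pm k}\le2^k$.

Put $X_i=\xi_i^2U_i-\mathrm E(\xi_i^2U_i)$. Then $|\mathrm EX_i^k|\le8^kk!$ for $k\le p$. Expanding the $p$th moment gives, for $0<t\le1/16$,
$$\mathrm E\Big(\sum_iX_i\Big)^p\le p!\,t^{-p}\Big\{1+\sum_{k=2}^p(8t)^k\Big\}^d\le p!\,t^{-p}e^{128dt^2}.$$
With $t=\min(1/16,\sqrt{p/d})$, the $L^p$ norm of $\sum_iX_i$ is at most $C(\sqrt{dp}+p)$. By Markov's inequality,
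$$q\le d\,\mathrm E(\xi_1^2U_1)+C(\sqrt{dp}+p).$$

Conditioning on the $U_i$ and using Minkowski's inequality, the $L^p$ norm of $\sum_i\theta_i\xi_iU_i$ is at most $2\sqrt p\|\theta\|$. The $L^p$ norm of $\sum_i\theta_i^2/U_i$ is at most $2\|\theta\|^2$. Also, by Cauchy–Schwarz, $\sum_i\theta_i^2U_i\ge\|\theta\|^4/\sum_i(\theta_i^2/U_i)$ when $\theta\neq0$. Thus, with probability at least $1-3e^{-p}$,
$$F_{v,\mathcal B}\ge d\,\mathrm E(\xi_1^2U_1)-C(\sqrt{dp}+p)-4e\sqrt p\|\theta\|+\|\theta\|^2/(2e).$$
This exceeds $q$ if $\|\theta\|^2\ge C_2(\sqrt{dL}+L)$, for a large enough $C_2$.

It remains to find suitable pairs. Some $j$ has $\sum_if_i(j)^2/\sigma_i^2\ge\mathcal E/n$. Choose a unit vector $u\in\mathbb R^d$ such that $f=\sum_iu_if_i/\sigma_i$ has $f(j)^2\ge\mathcal E/n$.

For each $S$ with $|S|\le K$, apply Lemma 1 to $f$ and $S\cup S_1$. Let $\mathcal B$ consist of the intervals that meet $S\cup S_1$. The resulting pair is nonrandom and is blind to both sets. It satisfies
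$$\|\theta\|^2\ge\langle f,v\rangle^2\ge c\,\mathcal E\,e^{-(4\pi+\delta)w}/(mK^2).$$
At most $N$ distinct pairs occur as $S$ varies. Under (3.6), all of them exceed $q$ with probability at least $1-3Ne^{-p}\ge1-\gamma/2$. ∎

### S.4 A wave that a random staircase cancels

Define $(\Delta\zeta)(j)=\zeta(j)-\zeta(j-n')$, so that $\|\Delta\zeta\|\le2\|\zeta\|$.

**Lemma 2.** *Assume* (C), *and put $\eta^2=C_3hK^{-3}e^{-w/50}$ with a large absolute constant $C_3$. There are $f\in\mathcal T_m$ with $\|f\|^2\ge cn$, and a random vector $s$ with at most $\max(2,K/2)$ cyclic jumps, such that*
$$f-s=\Delta(\zeta_0+\zeta_1+\dots+\zeta_{K-1})$$
*and the following hold.*

(a) *The $\zeta_b$ are supported in disjoint nonrandom sets, and $\|\zeta_b\|\le\eta$.*

(b) *The vector $\zeta_0$ is nonrandom. The others are independent, centred and finitely valued. Any two values of the same $\zeta_b$ differ by a multiple of the indicator of an interval.*

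(c) *$\|f-s\|_1^2\le ChK^3\eta^2$.*

*Proof.* **The wave.** Put $p=\max(2,\lfloor w/32\rfloor)$, $r=\lceil m/p\rceil$ and $H=n/(2r)$. Then $p\le K$ and $ph/4\le H\le ph/2$. Define
$$k(x)=\frac1Z\cos^2\Big(\frac{\pi x}n\Big)\Big\{\frac{\sin(\pi rx/n)}{r\sin(\pi x/n)}\Big\}^{2p},$$
where $Z$ makes $k$ a probability vector on the integers in $(-n/2,n/2]$. Its degree is at most $1+p(r-1)\le m$.

The ratio in braces is at least $1-\pi^2x^2/(8H^2)$. Summing over $|j|\le H/(2\sqrt p)$ gives $Z\ge H/(12\sqrt p)$. The modulus of the ratio is at most $\min(1,H/|x|)$ for $|x|\le n/2$. Put $j_0=0$ if $w<64$, and $j_0=\lfloor2H\rfloor$ otherwise. Then $j_0\le K/32$, and
$$k(j)\le\beta H^{-1}(1+|j|/H)^{-4}\quad\text{for }|j|>j_0,\qquad\text{where }\beta=C2^{-p}. \tag{S.4}$$

Let $f\in\mathcal T_m$ solve $f(x+1)-f(x)=k(x)-k(x-n')$. The $2p$th power above has nonnegative Fourier coefficients. The factor $\cos^2$ therefore ensures that $\sum_jk(j)e^{-2\pi\mathrm ij/n}\ge1/2$. It follows that $|\sum_jf(j)e^{-2\pi\mathrm ij/n}|\ge n/(4\pi)$, and so $\|f\|^2\ge n/(16\pi^2)$.

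**The staircase.** Put $J=\max(1,\lfloor K/32\rfloor)$, $t_l=(J/l)^{3/5}$ for $1\le l\le J$, and $j_1=\max\{j_0,\lfloor H(t_1-1)\rfloor\}$. We turn $k$ into a random probability vector $\tilde k$ as follows.

- Leave the masses at $|j|\le j_0$ in place.
- On each side of zero, and for each $l<J$, form the interval $I=\{j:|j|>j_0,\ t_{l+1}<1+|j|/H\le t_l\}$. Move all its mass to one of its points, drawn with probability proportional to $k$. Do this independently for different intervals, ignoring those of mass zero.
- Move the mass to the right of $j_1$ to $j_1$, and the mass to the left of $-j_1$ to $-j_1$.

Let $\zeta(j)=\sum_{-n/2<l<j}(k-\tilde k)(l)$ and $s=f-\Delta\zeta$. Then $s(j+1)-s(j)=\tilde k(j)-\tilde k(j-n')$. The support of $\tilde k$ has at most $2j_0+1$ points if $J=1$, and at most $2j_0+2J+1$ otherwise. This gives the bound on the number of jumps.

Let $\zeta_0$ be the contribution of the two tails to $\zeta$. Let $\zeta_1,\zeta_2,\dots$ be the contributions of the intervals, padded with zeros. The contribution of $I$ is supported in $I\setminus\{\min I\}\subseteq(-j_1,j_1]$, while $\zeta_0$ vanishes on $(-j_1,j_1]$. Disjointness and (b) follow from the construction.

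An interval with one point contributes zero. Otherwise
$$|I|\le2H(t_l-t_{l+1})\le2HJ^{3/5}l^{-8/5},\qquad\max_Ik\le\beta H^{-1}(2l/J)^{12/5}.$$
The squared norm of its contribution is at most $|I|^3\max_Ik^2\le C\beta^2HJ^{-3}$.

By (S.4), $|\zeta_0(j)|\le C\beta(1+|j|/H)^{-3}\mathbf 1\{|j|\ge j_1\}$. Since $1+j_1/H\ge t_1/2$,
$$\|\zeta_0\|^2\le C\beta^2HJ^{-3},\qquad\|\zeta_0\|_1\le C\beta HJ^{-6/5}.$$
Now $J\ge K/64$ and $p4^{-p}\le Ce^{-w/50}$, so $C\beta^2HJ^{-3}\le\eta^2$ for large $C_3$. This proves (a).

Finally, $j_1\le2HJ$. Cauchy–Schwarz on $(-j_1,j_1]$ and the tail bound give $\|\zeta\|_1^2\le CHJ^2\eta^2\le ChK^3\eta^2$. This proves (c). ∎

### S.5 Proof of Theorem 1

Take all $\sigma_i=1$. Use Lemma 2, and put $z=f-s$ and $B=4K\eta^2$. Then
$$\|z\|^2\le B,\qquad n/B\ge c\,mK^2e^{w/50}. \tag{S.5}$$
For any priors on the two hypotheses, the errors of a test sum to at least one minus the total variation distance between the mixtures. This distance is at most $\sqrt{\chi^2}/2$. Below, $c_1>0$ is a small constant depending on $\gamma$.

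**Step 1: the term $\sqrt{dK}$.** Compare pure noise with the alternative
$$f_i=(\tau/d)^{1/2}u_if,\qquad\mu_i=-(\tau/d)^{1/2}u_is,$$
where the $u_i$ are independent random signs. The change points are common to all sequences, and $\mathcal E\ge c\tau n$. With primes denoting independent copies and $\xi=d^{-1/2}\sum_iu_iu_i'$,
$$1+\chi^2=\mathrm E\exp\{\tau d^{-1/2}\xi\langle z,z'\rangle\}.$$

Condition on $z'$ and $\xi$, and put $x=\Delta^Tz'$. Then $\langle z,z'\rangle=\sum_b\langle\zeta_b,x\rangle$ and $\eta\|x\|\le B/\sqrt K$. The term $b=0$ is at most $\eta\|x\|$ in modulus. The other terms are independent and centred, and the squares of their bounds sum to at most $\eta^2\|x\|^2$.

Take $\tau=c_1\sqrt{dK}/B$. Hoeffding's lemma gives
$$1+\chi^2\le\mathrm E\exp(c_1|\xi|+c_1^2\xi^2/2).$$
Since $\xi$ is sub-Gaussian with variance proxy one, the right side tends to one as $c_1\to0$, uniformly in $d$. Hence $\rho^*\ge c\sqrt{dK}\,n/B$.

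**Step 2: the case $K\le\log(em)$.** Fix one realization of $s$. In the prior of Step 1, apply a uniform random cyclic shift to both $f$ and $s$. This preserves $\mathcal T_m$ and the number of cyclic jumps.

Let $\Gamma$ be the inner product of two independent shifts of $z$. Then $|\Gamma|\le B$, and Lemma 2(c) gives $\mathrm E|\Gamma|\le\|z\|_1^2/n\le CK^2B/m$. By convexity,
$$1+\chi^2=\mathrm E\cosh^d(\tau\Gamma/d)\le1+\frac{CK^2}m\cosh^d(\tau B/d).$$
Take $\tau B=\frac14\max(\log m,\sqrt{d\log m})$. Since $\cosh x\le\exp\{\min(|x|,x^2/2)\}$, we obtain $\chi^2\le Cm^{-3/4}\log^2(em)$.

This is small once $m$ exceeds a constant depending on $\gamma$. For smaller $m$, $L$ is bounded and Step 1 applies. In both cases, $\rho^*\ge c(\sqrt{dL}+L)n/B$.

If instead $K>\log(em)$, then $L\le2K$. Step 1 then gives the term $\sqrt{dL}$, and also the term $L$ when $d\ge K$. It remains to prove $\rho^*\ge c(K/\log K)n/B$, for which we may assume $K\ge4$.

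**Step 3: the term $K/\log K$.** Only the first sequence will carry a signal. Fix a realization $(s^\circ,\zeta_b^\circ)$, and put
$$z^\circ=f-s^\circ-\Delta\zeta_0=\sum_{b\ge1}\Delta(\zeta_b^\circ-\mathrm E\zeta_b).$$
Expand the expectations using Lemma 2(b). For $t>0$, this gives a finite representation $tz^\circ=\sum_\psi a_\psi\psi$, where each $\psi$ is a unit vector with at most four jumps, $a_\psi\ge0$ and $\sum_\psi a_\psi\le4K\eta t$.

Set $\omega=\sqrt{2\log K}$, $t=c_1/(\eta\omega)$ and $\kappa_\omega(x)=\omega\kappa(\omega x)$. The positive and negative parts $\lambda_\pm$ of $\kappa_\omega'(x)\,dx$ have equal mass $C\omega$. Let $Z_\pm(u)$ be independent compound Poisson processes in $\mathbb R^n$ that add $x\psi$ at rate $a_\psi\lambda_\pm(dx)$. For $0\le u\le1$, let $P_u$ be the law of
$$utz^\circ+Z_+(u)+Z_-(1-u)+\varepsilon_1.$$

Write $\varphi_n$ and $\varphi$ for the standard normal densities on $\mathbb R^n$ and $\mathbb R$. Because the masses of $\lambda_\pm$ are equal, the derivative in $u$ of the density of $P_u$ is a probability measure convolved with
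$$\sum_\psi a_\psi\Big\{\int\varphi_n(\cdot-x\psi)\kappa_\omega'(x)\,dx-\partial_\psi\varphi_n\Big\}.$$
By rotation invariance, each term in braces has $L^1$ norm $\|\kappa_\omega*\varphi'-\varphi'\|_1$.

The Fourier transform of $\kappa_\omega*\varphi'-\varphi'$ vanishes on $[-2\pi\omega,2\pi\omega]$. Elsewhere, it and its derivative are bounded by $C(1+y^2)e^{-y^2/2}$ at frequency $y$. The inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ bounds this norm by $Ce^{-\omega^2}=CK^{-2}$. Integrating over $u$ shows that $P_0$ and $P_1$ are within $Cc_1$ in total variation.

Under $P_0$ the mean is $Z_-(1)$. Under $P_1$ it is
$$tf+\{Z_+(1)-ts^\circ\}-t\Delta\zeta_0.$$
Deleting the last term costs at most $2t\eta\le2c_1$ in total variation. The expected number of jumps of each $Z_\pm(1)$ is at most $C\omega\sum_\psi a_\psi\le Cc_1K$. So each has at most $K/2$ jumps, except with probability $Cc_1$.

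Conditioning on these events gives valid priors on $H_0$ and $H_1$ whose mixtures are within $Cc_1$. The alternative has
$$\mathcal E=t^2\|f\|^2\ge c(K/\log K)\,n/B.$$
Together with (S.5), this completes the proof. ∎

### S.6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The assumptions imply (C) for large $n$, with any fixed $c_0$. Theorem 2 gives $\log\rho^*\le(4\pi+\delta)w+O(\log(nd))$ for every $\delta\in(0,1)$.

For the converse, use one sequence, and let $Q=Q_{m,K}$ have constant Fourier coefficient $\bar Q$. Let $s$ equal $Q$ on $|j|<K$ and zero elsewhere. It has at most $2K$ jumps, so $s=\mu-\mu'$, where $\mu$ and $\mu'$ each have at most $K$ jumps.

Compare the null mean $t\mu$ with the alternative having wave $t(Q-\bar Q)$ and step component $t(\mu'+\bar Q)$. The two means differ by $t(Q-s)$, whose norm is at most $t\sqrt n$. With $t=c_1/\sqrt n$, no test has error sum at most $\gamma$. Since $|Q(n')|\le1$, (S.1) gives
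$$\rho^*\ge t^2\|Q-\bar Q\|^2\ge\frac{c_1^2}{2n}\big(\tfrac12e^{2\pi w}-1\big)^2$$
for large $n$. Taking logarithms proves the theorem. ∎

*Proof of Corollary 1.* For $\mu\in V_S$, write $\mu-\bar\mu=f+g$, with $f\in\mathcal T_m$ and $g=(I-P)\mu$. The vector $v$ from Lemma 1 satisfies $\langle f,v\rangle=-\langle g,v\rangle$. Hence
$$\|f\|^2\le n\max_jf(j)^2\le CmK^2e^{(4\pi+\delta)w}\|g\|^2.$$
Since $\|\mu-\bar\mu\|^2=\|f\|^2+\|g\|^2$, the upper bound follows.

For the lower bound, take $f$ and one realization of $s$ from Lemma 2. Then $\|(I-P)s\|\le\sqrt B$ and $\|s-\bar s\|\ge\|f\|-\sqrt B$. If $\|f\|^2\ge4B$, the ratio in (4.8) at $\mu=s$ is at least $\|f\|^2/(4B)$. Otherwise $n/B$ is bounded, and it suffices that the ratio is always at least one. Now apply (S.5). ∎
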